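# How Many Tuples Can an Update Put in Doubt? Cardinality-Based Repairs under a Self-Join-Free Denial Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** When updates make a consistent database inconsistent, some of its tuples are missing from some repair and so are not consistent answers. We ask how many tuples can be lost in this way after $m$ updates, under cardinality-based repairs. We consider one connected, self-join-free denial constraint with $d$ atoms and no constants or comparisons. If the constraint has no triad, the worst-case loss is exactly $dm$. Otherwise it is $\Omega(m^2)$. If the constraint has a join tree with $p$ leaves, the loss is at most $dm^p$. For Berge-acyclic constraints we determine the exponent: the loss is $dm$ if the tree of joins has at most two ends, and $\Theta(m^p)$ if it has $p\ge3$ ends. In the latter case, incremental consistent answering of ground atomic queries has a randomized kernel with $O(m^p)$ tuples, and no deterministic compression to $O(m^{p-\varepsilon})$ bits unless $\mathit{coNP}\subseteq\mathit{NP}/\mathit{poly}$.

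## 1 Introduction

A database that violates its integrity constraints can still be queried. Consistent query answering (CQA) returns the answers that hold in every *repair*, that is, in every consistent instance closest to the given one [2]. Under denial constraints, repairs are obtained by deleting tuples. An *S-repair* deletes an inclusion-minimal set, and a *C-repair* deletes a set of minimum cardinality.

Lopatenko and Bertossi [12] studied C-repairs and introduced *incremental* CQA, in which the inconsistency is caused by $m$ updates to a consistent database. One of their arguments for C-repairs is that a single bad tuple does not discredit the rest of the data.

**Example 1.** Consider the constraint $\forall xyz\,\neg(A(x)\wedge B(y)\wedge C(z)\wedge W(x,y,z))$ and the consistent instance $D=\{B(i),C(i),W(0,i,i): 1\le i\le n\}$, with $n\ge2$. After $A(0)$ is inserted, no tuple belongs to all S-repairs. The only C-repair is $D$, so under that semantics only $A(0)$ is lost. □

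In this paper we ask how strong this protection is. Call a tuple *lost* if it is missing from some C-repair. *How many tuples can be lost after $m$ updates, and how does this number depend on the constraint?*

For a constraint with $d\ge 2$ atoms, a theorem of Gyárfás, Lehel and Tuza [8] gives the bound $O(m^{d-1})$, whatever the size of the database. This order is optimal for arbitrary hypergraphs of conflicts; see [4] for the analogous question about inclusion-minimal hitting sets. Conflicts produced by a join are not arbitrary, however, and the true exponent can be much smaller.

**Example 2.** Let $\kappa_r$ forbid three paths, each made of $r$ binary atoms, that start at a common variable. All $3r$ relations are different. The general bound is $O(m^{3r-1})$. We will see that the worst-case loss is $3m$ for $r=1$, and $\Theta(m^3)$ for every $r\ge2$. It is also $\Theta(m^3)$ for the constraint of Example 1. □

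The question has an algorithmic side. Incremental CQA for ground atomic queries is fixed-parameter tractable in $m$ [12]. One can then ask how far polynomial-time preprocessing can shrink the database without changing the answer. General kernels for $d$-Hitting Set have $O(m^{d-1})$ elements [1], so again the known exponent grows with the number of atoms.

Our results concern a single connected, self-join-free denial constraint without constants or comparisons. In Section 3 we show that a join tree with $p$ leaves bounds the loss by $dm^p$ and yields a randomized kernel with $O(m^p)$ tuples. In Section 4 we determine the exponent of the loss for every Berge-acyclic constraint. When that exponent exceeds one, we also prove a conditional lower bound with the same exponent for deterministic compression. In Section 5 we drop acyclicity and prove a gap: the worst-case loss is either exactly $dm$ or $\Omega(m^2)$.

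The closest work in databases is on resilience and causality. The lost tuples are the most responsible causes for the violation of the constraint [3]. Freire et al. [7] proved that computing the distance to a C-repair is polynomial if the constraint has no *triad*, and NP-hard otherwise; see also [13]. Our gap falls on the same boundary. Its linear side is essentially a consequence of their flow method, and its quadratic side combines a new construction with their encoding of triangles. To our knowledge, neither the number of lost tuples nor the kernel size has been related to the shape of the constraint before.

The upper bound builds on the use of matroids for cut problems by Kratsch and Wahlström [10], and on the quadratic bound for acyclic digraphs by He, Li and Wahlström [9]. Those results concern paths, for which Menger's theorem is available. Our conflicts are trees, for which the corresponding min-max equality fails. We use an exchange lemma in its place.

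Throughout, the constraint is fixed, and constants in asymptotic notation may depend on it. We refer to [6] for acyclicity and to [15] for matroids.

## 2 Preliminaries

**Definition 1.** A *join denial* is a constraint
$$\kappa:\quad\forall\bar x\,\neg\big(R_1(\bar x_1)\wedge\dots\wedge R_d(\bar x_d)\big)$$
in which the $R_i$ are distinct, each $\bar x_i$ is a nonempty list of distinct variables, and the atoms are connected through shared variables. □

We identify an atom with its relation name $R$ and write $\mathit{var}(R)$ for its variables. An instance $I$ is a finite set of tuples over these relations, and $I_R$ is the set of its $R$-tuples.

A *conflict* is a set of $d$ tuples of $I$ obtained from the atoms by one assignment. A *cover* is a set of tuples that meets every conflict, and $\tau(I)$ is the minimum size of a cover. We use the same terms for graphs and hypergraphs. The C-repairs of $I$ are the complements of its minimum covers. Hence the set $\mathit{Lost}(I)$ of lost tuples is the union of the minimum covers.

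An *update* inserts, deletes or changes one tuple, and $U(D)$ is the result of applying the update sequence $U$ to $D$.

**Definition 2.** The *loss* $\mathit{loss}_\kappa(m)$ is the maximum of $|\mathit{Lost}(U(D))|$ over all consistent $D$ and all sequences $U$ of at most $m$ updates. □

**Lemma 1.** Let $\kappa$ be a join denial.

(a) A tuple $t\in I$ is lost iff $\tau(I\setminus\{t\})<\tau(I)$.

(b) $\mathit{loss}_\kappa(m)=\max\{|\mathit{Lost}(I)|:\tau(I)\le m\}$.

(c) $\mathit{loss}_\kappa(m)\ge dm$. Equality holds if every instance $I$ has $\tau(I)$ pairwise disjoint conflicts. □

By *incremental CQA* we always mean the problem for ground atomic queries: given a consistent $D$, a sequence $U$ of $m$ updates and a tuple $t$, does $t$ belong to every C-repair of $U(D)$? A *compression* of a decision problem is a deterministic polynomial-time map to strings such that the output determines the answer.

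We use two results of Dell and van Melkebeek [5]. Assume $\mathit{coNP}\not\subseteq\mathit{NP}/\mathit{poly}$ and let $\varepsilon>0$. For $p\ge3$, satisfiability of $p$-CNF formulas with $n$ variables has no compression to $O(n^{p-\varepsilon})$ bits. Vertex Cover on graphs with $n$ vertices has no compression to $O(n^{2-\varepsilon})$ bits.

## 3 Loss and Kernels under Acyclic Denials

A *join tree* for $\kappa$ is a tree on its atoms in which the atoms containing any given variable form a subtree. A one-node tree is considered to have one leaf. Tuples of adjacent atoms are *compatible* if they agree on the shared variables. A choice of one tuple per atom is a conflict iff all adjacent choices are compatible.

Fix a root, an instance $I$ and an integer $k\ge1$. For $f\in I_R$ and a child $C$ of $R$, let $\Gamma_C(f)$ be the set of $C$-tuples compatible with $f$. We say, recursively, that a set $K$ of tuples *blocks* $f$ if $f\in K$, or if for some child $C$ it blocks every tuple of $\Gamma_C(f)$. By induction, $K$ fails to block $f$ exactly when $f$ extends to a compatible choice on the subtree of $R$ that avoids $K$. So $K$ is a cover iff it blocks all tuples of the root.

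We attach a vector to each tuple, using sums for alternative tuples and tensor products for different children. On a path this is a version of Mason's representation of gammoids [14], which is also used in [9].

**Definition 3.** Let $\mathbb F$ be the field of rational functions over $\mathbb Q$ in the indeterminates introduced below. We define a space $V_R$ for each atom $R$ and a vector $v(f)\in V_R$ for each $f\in I_R$.

(a) If $R$ has no children, then $V_R=\mathbb F^k$, and $v(f)$ consists of $k$ new indeterminates.

(b) If $R$ has children $C_1,\dots,C_s$, then $V_R=V_{C_1}\otimes\dots\otimes V_{C_s}$ and
$$v(f)=a_1(f)\otimes\dots\otimes a_s(f),\qquad a_i(f)=\sum_{g\in\Gamma_{C_i}(f)}\xi_{fg}\,v(g),$$
where the $\xi_{fg}$ are new indeterminates. □

The effect of deleting a set $X\subseteq I$ is recorded by subspaces $A_R\subseteq B_R\subseteq V_R$. If $R$ has no children, let $A_R=0$. Otherwise let $A_R$ be the kernel of the natural map
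$$V_R\longrightarrow (V_{C_1}/B_{C_1})\otimes\dots\otimes(V_{C_s}/B_{C_s}).$$
In both cases let $B_R=A_R+\operatorname{span}\{v(f):f\in X\cap I_R\}$. Let $x_R$ be the number of tuples of $X$ that belong to proper descendants of $R$.

The next lemma is the main step. It says that tuples whose vectors span few dimensions can be blocked by few deletions.

**Lemma 2** (exchange). Let $M$ be a subspace with $A_R\subseteq M\subseteq V_R$, and let $r=\dim(M/A_R)$. If $x_R+r<k$, then some set of at most $x_R+r$ tuples blocks every $f\in I_R$ with $v(f)\in M$. □

When $X$ is a minimum cover, the lemma turns a linear dependence into a smaller cover. The vectors themselves do not depend on $X$, so we obtain a statement about all C-repairs at once.

**Proposition 1.** Suppose $\tau(I)\le k$, and let $R$ be the root. If $f\in I_R$ is lost, then $v(f)\notin\operatorname{span}\{v(g):g\in I_R,\ g\ne f\}$. □

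Taking each atom as the root in turn and counting dimensions gives the upper bound.

**Theorem 1.** If a join denial $\kappa$ with $d$ atoms has a join tree with $p$ leaves, then $\mathit{loss}_\kappa(m)\le dm^p$. □

By Proposition 1, every basis chosen among the vectors of the root includes those of all its lost tuples. Such a basis can be found by substituting random numbers for the indeterminates. As in [10], we can then discard one irrelevant element at a time.

**Theorem 2.** Under the hypothesis of Theorem 1, there is a randomized polynomial-time algorithm that maps an input $(D,U,t)$ of incremental CQA to an input $(D',U',t)$ such that $D'\subseteq D$, $U'$ consists of at most $m$ insertions, and $|U'(D')|\le 2dm^p+1$. The two inputs have the same answer with probability at least $1-2^{-|U(D)|}$. □

The proofs use only the fact that conflicts are determined by compatibility of adjacent tuples. Theorems 1 and 2 therefore remain true if we add comparisons, provided the variables of each comparison lie within two adjacent atoms of the join tree.

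## 4 Tight Bounds: Berge-Acyclic Denials

A join denial is *Berge-acyclic* if the bipartite incidence graph of its atoms and variables is a tree. This includes all tree patterns made of unary and binary atoms.

**Definition 4.** A *join variable* is a variable that occurs in at least two atoms. A *link* is an atom with at least two join variables. The *skeleton* of a Berge-acyclic join denial is the subtree of its incidence graph induced by the join variables and the links. Its vertices of degree one, which are all variables, are the *ends* of the denial. □

The constraint of Example 1 has the three ends $x,y,z$. In Example 2, $\kappa_1$ has no ends, and $\kappa_r$ has three for $r\ge2$.

**Lemma 3.** A Berge-acyclic join denial with $p$ ends has a join tree with at most $\max(p,2)$ leaves. □

For lower bounds we encode hypergraphs as instances. The next lemma allows the encoding to create some unintended conflicts.

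**Lemma 4.** Let $H$ be a hypergraph and $I$ an instance. Let $\iota:V(H)\to I$ and $\pi:I\to V(H)$ satisfy $\pi(\iota(u))=u$ for all $u$. Suppose that

(a) for every edge $e$ there is a conflict $w$ with $\pi(w)\subseteq e$, and

(b) every conflict contains $\iota(e)$ for some edge $e$.

Then $\iota$ maps covers to covers, $\tau(I)=\tau(H)$, and $\iota(u)$ is lost iff $u$ belongs to a minimum cover of $H$. □

With at least three ends, we can encode a propositional formula so that the repair distance depends on the number of variables and not on the number of clauses.

**Lemma 5.** Let $\kappa$ be a Berge-acyclic join denial with $p\ge3$ ends. Let $F$ be a CNF formula with $N$ variables and between $1$ and $p$ literals per clause. In polynomial time one can construct an instance $I$, with distinct tuples $t_\ell$ for the literals and $t_c$ for the clauses, such that the following hold.

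(a) If $F$ is satisfiable, then $\tau(I)=pN$, and a minimum cover can be computed in polynomial time from any satisfying assignment. Moreover, $t_\ell$ is lost iff some satisfying assignment makes $\ell$ true.

(b) If $F$ is unsatisfiable but becomes satisfiable when $c$ is removed, then $\tau(I)=pN+1$ and $t_c$ is lost. □

We apply part (b) to formulas with $\Omega(N^p)$ such clauses; large minimally unsatisfiable formulas were constructed in [11]. Part (a) transfers the lower bound of [5].

**Theorem 3.** Let $\kappa$ be a Berge-acyclic join denial with $d$ atoms and $p$ ends.

(a) If $p\le2$, then $\mathit{loss}_\kappa(m)=dm$.

(b) If $p\ge3$, then $\mathit{loss}_\kappa(m)=\Theta(m^p)$.

(c) If $p\ge3$, then incremental CQA has a randomized kernel with $O(m^p)$ tuples and $O(m^p\log m)$ bits. It has no compression to $O(m^{p-\varepsilon})$ bits for any $\varepsilon>0$, unless $\mathit{coNP}\subseteq\mathit{NP}/\mathit{poly}$. □

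The exponents of Berge-acyclic join denials are thus $1,3,4,5,\dots$.

## 5 Loss and Kernels: Other Denials

We now consider arbitrary join denials. An atom is *minimal* if its set of variables does not properly contain that of another atom. Two atoms are *connected avoiding* $S$ if they are joined by a sequence of atoms in which consecutive ones share a variable outside $\mathit{var}(S)$.

**Definition 5** ([7]). A *triad* is a set of three minimal atoms, any two of which are connected avoiding the third. □

Without a triad, minimum covers can be computed by network flow [7]. We need the following form of this fact, for which we give a short proof from a theorem of Tucker [16].

**Lemma 6.** If a join denial has no triad, then every instance $I$ has $\tau(I)$ pairwise disjoint conflicts, and $\tau(I)$ can be computed in polynomial time. □

With a triad we can encode any graph. What matters here, and is not needed for NP-hardness, is that the repair distance stays linear in the number of vertices even when the graph is dense.

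**Lemma 7.** Let $\kappa$ be a join denial with a triad, and let $G$ be a graph with $n$ vertices. In polynomial time one can construct an instance $I$, a cover of size $6n$, and distinct tuples $t_u$ and $t_e$ for the vertices and edges of $G$, such that:

(a) $\tau(I)=5n+\tau(G)$;

(b) $t_u$ is lost iff $u$ belongs to a minimum cover of $G$;

(c) $t_e$ is lost if $\tau(G-e)<\tau(G)$. □

**Theorem 4.** Let $\kappa$ be a join denial with $d$ atoms.

(a) If $\kappa$ has no triad, then $\mathit{loss}_\kappa(m)=dm$, and incremental CQA is in polynomial time.

(b) If $\kappa$ has a triad, then $\mathit{loss}_\kappa(m)=\Omega(m^2)$. Incremental CQA then has no compression to $O(m^{2-\varepsilon})$ bits for any $\varepsilon>0$, unless $\mathit{coNP}\subseteq\mathit{NP}/\mathit{poly}$. □

The gap in the loss cannot be widened.

**Corollary 1.** For $\forall xyz\,\neg(R(x,y)\wedge S(y,z)\wedge T(z,x))$, the loss is $\Theta(m^2)$. □

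## 6 Conclusions

For a single join denial, the number of tuples that $m$ updates can put in doubt is linear in $m$ exactly when there is no triad. The tractability boundary of [7] therefore also has a combinatorial meaning that needs no complexity assumption. For Berge-acyclic join denials with a superlinear loss, the exponent is the number of ends and does not depend on the length of the branches.

We have not determined the exponent for all join denials. With a triad it lies between $2$ and $d-1$, and it is at most the number of leaves of any join tree. The cycle of four binary atoms is a small case that remains open. Our kernel is randomized, whereas the compression lower bounds are stated for deterministic algorithms, and we do not know a deterministic kernel of the same size. Self-joins and sets of constraints seem to need a different exchange argument, since one deleted tuple can then serve several atoms.

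## References

1. F. N. Abu-Khzam. A kernelization algorithm for $d$-Hitting Set. *J. Comput. Syst. Sci.* 76, 2010.
2. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.
3. L. Bertossi, B. Salimi. From causes for database queries to repairs and model-based diagnosis and back. *Theory Comput. Syst.* 61, 2017.
4. P. Damaschke, L. Molokov. The union of minimal hitting sets: parameterized combinatorial bounds and counting. *J. Discrete Algorithms* 7, 2009.
5. H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 2014.
6. R. Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. *J. ACM* 30, 1983.
7. C. Freire, W. Gatterbauer, N. Immerman, A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *PVLDB* 9, 2015. Full version: arXiv:1507.00674.
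8. A. Gyárfás, J. Lehel, Zs. Tuza. Upper bound on the order of $\tau$-critical hypergraphs. *J. Combin. Theory B* 33, 1982.
9. Z. He, J. Li, M. Wahlström. Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. *ESA*, 2021. arXiv:2011.13485.
10. S. Kratsch, M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. *J. ACM* 67, 2020.
11. C. Lee. On the size of minimal unsatisfiable formulas. *Electron. J. Combin.* 16, 2009.
12. A. Lopatenko, L. Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. *ICDT*, 2007. arXiv:cs/0604002.
13. N. Makhija, W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. *Proc. ACM Manag. Data* 1, 2023.
14. J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* 25, 1972.
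15. J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.
16. A. Tucker. A structure theorem for the consecutive 1's property. *J. Combin. Theory B* 12, 1972.

## Appendix: Proofs

**Proof of Lemma 1.** (a) If $t$ belongs to a minimum cover $X$, then $X\setminus\{t\}$ covers $I\setminus\{t\}$. Conversely, adding $t$ to a cover of $I\setminus\{t\}$ of size less than $\tau(I)$ gives a minimum cover of $I$.

(b) The set $U(D)\setminus D$ has at most $m$ tuples, and it covers $U(D)$ because $D$ is consistent. Conversely, if $X$ covers $I$, then $I$ arises from the consistent instance $I\setminus X$ by $|X|$ insertions.

(c) Take $m$ conflicts over disjoint sets of constants. Since $\kappa$ is connected, their union has no other conflicts. It has $\tau=m$, and all its $dm$ tuples are lost. If $I$ has $\tau(I)$ disjoint conflicts, then every minimum cover lies in their union, which has $d\,\tau(I)$ tuples. □

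**Proof of Lemma 2.** We use the defect form of Rado's theorem [15, Chapter 11]. For a finite family $(E_f)_{f\in Z}$ of finite sets of vectors, the largest size of a subfamily with linearly independent representatives is
$$\min_{Z'\subseteq Z}\Big(|Z\setminus Z'|+\dim\operatorname{span}\bigcup_{f\in Z'}E_f\Big).$$

Let $Y=\{f\in I_R:v(f)\in M\}$. We argue by induction on the height of $R$.

If $R$ has no children, then $\dim M=r<k$. Any $r+1$ of the vectors $v(f)$ are independent, so $|Y|\le r$. The set $Y$ blocks itself.

Now let $R$ have children $C_1,\dots,C_s$. A bar denotes the image of a vector in $V_{C_i}/B_{C_i}$. The spaces $B_{C_i}$ and the vectors of the children's tuples are defined without the indeterminates $\xi_{fg}$ with $f\in I_R$. We can therefore choose coordinates on the quotients in which the vectors $\bar v(g)$ do not involve these indeterminates. Put
$$Y_1=\{f\in Y:\bar a_i(f)\ne0\text{ for all }i\}.$$

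If $f\in Y\setminus Y_1$, then $\sum_{g\in\Gamma_{C_i}(f)}\xi_{fg}\bar v(g)=0$ for some $i$. Comparing the coefficients of the $\xi_{fg}$ shows that, for this $i$,
$$v(g)\in B_{C_i}\quad\text{for all }g\in\Gamma_{C_i}(f).\tag{1}$$

Next, the family $(\bar a_1(f))_{f\in Y_1}$ has rank at most $r$. Indeed, take an independent subfamily. The corresponding tensors $\bar a_1(f)\otimes\dots\otimes\bar a_s(f)$ are independent, because their first factors are independent and their other factors are nonzero. These tensors are the images of the vectors $v(f)$ in $V_R/A_R$, so they lie in $M/A_R$.

Consider the sets $E_f=\{\bar v(g):g\in\Gamma_{C_1}(f)\}$ for $f\in Y_1$. If a subfamily has independent representatives, then the corresponding vectors $\bar a_1(f)$ are independent. This is because setting each $\xi_{fg}$ suitably to $0$ or $1$ turns them into those representatives, so one of their maximal minors is a nonzero polynomial. Such a subfamily therefore has at most $r$ members. By Rado's theorem, there is $Y_2\subseteq Y_1$ with
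$$|Y_1\setminus Y_2|+r'\le r,\qquad\text{where } r'=\dim\operatorname{span}\bigcup_{f\in Y_2}E_f.\tag{2}$$

Define
$$M_1=B_{C_1}+\operatorname{span}\{v(g):g\in\Gamma_{C_1}(f),\ f\in Y_2\},$$
and $M_i=B_{C_i}$ for $i\ge2$. Since $\dim(B_{C_i}/A_{C_i})\le|X\cap I_{C_i}|$, we have
$$\sum_{i=1}^s\big(x_{C_i}+\dim(M_i/A_{C_i})\big)\le x_R+r'<k.$$
In particular, the induction hypothesis applies to each pair $(C_i,M_i)$. It gives sets $K_i$, of total size at most $x_R+r'$, such that $K_i$ blocks every $C_i$-tuple whose vector is in $M_i$.

Let $K=(Y_1\setminus Y_2)\cup K_1\cup\dots\cup K_s$. By (2), $|K|\le x_R+r$. The set $K$ contains $Y_1\setminus Y_2$. It blocks the tuples of $Y_2$ through the child $C_1$, and it blocks those of $Y\setminus Y_1$ by (1). □

**Proof of Proposition 1.** Let $X$ be a minimum cover containing $f$, and define the spaces $A_S,B_S$ from $X$.

We first show, by induction on the height of an atom $S$, that if $X$ blocks $g\in I_S$ then $v(g)\in B_S$, and that $v(g)\in A_S$ if moreover $g\notin X$. For $g\in X$ this is the definition of $B_S$. Otherwise $X$ blocks all of $\Gamma_{C_i}(g)$ for some child $C_i$ of $S$. Then $a_i(g)\in B_{C_i}$ by induction, and so $v(g)\in A_S$.

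At the root $R$, let
$$M=A_R+\operatorname{span}\{v(g):g\in X\cap I_R,\ g\ne f\}.$$
Since $X$ blocks all of $I_R$, the space $M$ contains $v(g)$ for every $g\in I_R\setminus\{f\}$. Furthermore,
$$x_R+\dim(M/A_R)\le x_R+|X\cap I_R|-1=\tau(I)-1<k.$$
If $v(f)$ were in $M$, Lemma 2 would give a set of fewer than $\tau(I)$ tuples that blocks all of $I_R$. That set would be a cover, which is impossible. □

**Proof of Theorem 1.** The case $m=0$ is trivial. Let $\tau(I)\le m$, take $k=m$, and root the join tree at any atom $R$. At most $p$ atoms have no children, so $\dim V_R\le m^p$. By Proposition 1, the vectors of the lost $R$-tuples are independent. Hence at most $m^p$ tuples of each relation are lost. Now apply Lemma 1(b). □

**Proof of Theorem 2.** Let $I=U(D)$ and $n=|I|$. If $t\notin I$, output the empty database with no updates. If $t\in I$ and $m=0$, output $D'=\{t\}$ with no updates. Otherwise take $k=m$. Every $J\subseteq I$ has $\tau(J)\le k$.

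We *reduce* such a $J$ by repeating the following step while $|J|>dm^p$. For each atom $R$, root the tree at $R$ and evaluate the vectors of Definition 3 for $J$ at new independent random integers from $\{1,\dots,4d^2n^22^n\}$. Mark a set of $R$-tuples whose evaluated vectors form a maximal independent family. At most $dm^p$ tuples are marked in total. Delete one unmarked tuple.

The vectors have at most $m^p$ coordinates and are computed bottom-up. Their entries have polynomially many bits. So the procedure takes polynomial time.

Before evaluation, the coordinates are polynomials of degree at most $2d$. A nonzero minor of maximum order thus has degree at most $2dn$. By the Schwartz–Zippel lemma, one evaluation lowers the rank with probability at most $2^{-n}/(2dn)$. If the rank is preserved, the marked $R$-tuples also give a basis of the span before evaluation, so by Proposition 1 they include all lost $R$-tuples. When this holds for every $R$, the deletion preserves $\tau(J)$, by Lemma 1(a).

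Reduce $I$ to $J_1$, and $I\setminus\{t\}$ to $J_2$. This takes at most $2dn$ evaluations, so with probability at least $1-2^{-n}$ both values of $\tau$ are preserved. Put $I'=J_1\cup J_2\cup\{t\}$. From
$$J_1\subseteq I'\subseteq I\qquad\text{and}\qquad J_2\subseteq I'\setminus\{t\}\subseteq I\setminus\{t\}$$
we then get $\tau(I')=\tau(I)$ and $\tau(I'\setminus\{t\})=\tau(I\setminus\{t\})$. By Lemma 1(a), $t$ is lost in $I'$ iff it is lost in $I$. Output $D'=I'\cap D$ and the insertions of the at most $m$ tuples of $I'\setminus D$. □

**Proof of Lemma 3.** For each join variable $y$, arrange the atoms containing $y$ in a path. The incidence graph is a tree, so the union of these paths is a tree on the atoms, and it is a join tree. If there is no link, there is at most one join variable, and the tree is a path.

Otherwise every join variable lies in a link. If $y$ is an end, let its path start at its unique link. If $y$ is not an end, it lies in at least two links; let its path start and finish at links. Every link lies on at least two paths, so it is not a leaf. Any other atom lies on exactly one path, and it is a leaf only if it finishes the path of an end. So there are at most $p$ leaves. □

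**Proof of Lemma 4.** By (a), $\pi$ maps covers of $I$ to covers of $H$. By (b), $\iota$ maps covers of $H$ to covers of $I$. Neither map increases size. Hence $\tau(I)=\tau(H)$, and both maps send minimum covers to minimum covers. The last claim follows from $\pi(\iota(u))=u$. □

**Proof of Lemma 5.** *The hypergraph.* Repeat literals so that each clause is a list of exactly $p$ literals. We build a hypergraph with $p$ parts, whose edges have one vertex in each part. Each literal $\ell$ has a copy $\ell^i$ in part $i$. There are two kinds of edges.

- For each variable $x$ and all $i\ne j$, there is an edge containing $x^i$ and $(\neg x)^j$, with new vertices in the other parts. These $p(p-1)$ edges form the *gadget* of $x$.
- For each clause $c=(\ell_1,\dots,\ell_p)$, there is an edge $e(c)=\{\ell_1^1,\dots,\ell_p^p\}$.

Write $e_i$ for the vertex of $e$ in part $i$. Finally, add one more new vertex $e^*$ to each edge $e$, and call the result $H$.

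The gadgets are vertex-disjoint. Within a gadget, a literal copy lies in $p-1\ge2$ edges, and every other vertex lies in one. A cover therefore has at least $p$ vertices in each gadget. If it has exactly $p$, they are literal copies and they meet each gadget edge exactly once. The bipartite graph of the pairs $\{x^i,(\neg x)^j\}$, $i\ne j$, is connected since $p\ge3$. So these $p$ vertices are all the copies of $x$ or all the copies of $\neg x$.

It follows that $\tau(H)\ge pN$, and that the covers of size $pN$ are exactly the sets of copies of the true literals of satisfying assignments. If $F$ is unsatisfiable and some assignment falsifies only $c$, then the copies of its true literals together with $e(c)^*$ form a minimum cover, of size $pN+1$.

*The instance.* Let $y_1,\dots,y_p$ be the ends. Each $y_i$ is a join variable that lies in only one link, so it also lies in an atom $S_i$ that is not a link. The only join variable of $S_i$ is $y_i$. Hence the sets $\mathit{var}(S_i)$ are pairwise disjoint.

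For each edge $e$, assign the constant $e_i$ to all variables of $S_i$, for each $i$, and assign the constant $e$ to all remaining variables. Let $w_e$ be the resulting conflict, and let $I=\bigcup_e w_e$.

Each tuple of a link comes from a unique $e$, and in any conflict of $I$ all link tuples come from the same $e$. If there is only one link, this holds because it contains all the ends. If there are several, it holds because they are connected through join variables that are not ends, and those variables receive the value $e$. In such a conflict $y_i$ has the value $e_i$, so its $S_i$-tuple is $S_i(e_i,\dots,e_i)$.

Fix a link $L$. Let $\iota(u)=S_i(u,\dots,u)$ for $u$ in part $i$, and let $\iota(e^*)$ be the $L$-tuple of $w_e$. We have just verified condition (b) of Lemma 4. On the tuples of $L,S_1,\dots,S_p$, let $\pi$ be the inverse of $\iota$. For any other tuple, look at its first value: if it is a vertex $u$, map the tuple to $u$, and if it is an edge $e$, map the tuple to $e_1$. Then $\pi(w_e)\subseteq e$, which is condition (a).

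The lemma now follows from Lemma 4, with $t_\ell=\iota(\ell^1)$ and $t_c=\iota(e(c)^*)$. □

**Proof of Theorem 3.** (a) By Lemma 3, some join tree is a path. Make one layer of tuples for each atom, with arcs between compatible tuples of consecutive layers. The conflicts are exactly the directed paths from the first layer to the last. Menger's theorem gives $\tau(I)$ disjoint conflicts, and Lemma 1(c) applies.

(b) The upper bound follows from Lemma 3 and Theorem 1. For the lower bound, take variables $a_{i,1},\dots,a_{i,n}$ and $b_{i,0},\dots,b_{i,n}$ for $1\le i\le p$. For each $i$, include the clauses
$$b_{i,0},\qquad \neg b_{i,j-1}\vee\neg a_{i,j}\vee b_{i,j}\quad(1\le j\le n),\qquad \neg b_{i,n}.$$
They force some $a_{i,j}$ to be false for each $i$. Include also all $n^p$ clauses $a_{1,j_1}\vee\dots\vee a_{p,j_p}$. The resulting formula is unsatisfiable.

Given $(j_1,\dots,j_p)$, make $a_{i,j}$ false iff $j=j_i$, and make $b_{i,j}$ true iff $j<j_i$. This assignment falsifies only the clause indexed by $(j_1,\dots,j_p)$. By Lemmas 5(b) and 1(b),
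$$\mathit{loss}_\kappa\big(p^2(2n+1)+1\big)\ge n^p.$$
The loss is nondecreasing in $m$, so it is $\Omega(m^p)$.

(c) The kernel is given by Lemma 3 and Theorem 2. After the constants are renamed, each tuple takes $O(\log m)$ bits.

For the lower bound, let $F$ be a $p$-CNF formula with $n$ variables. Define $F'$ with a variable $z$ and a variable $a_\ell$ for each of the $2n$ literals. Its clauses are those of $F$ with each $\ell$ replaced by $a_\ell$, together with $z\vee\neg a_x\vee\neg a_{\neg x}$ for each variable $x$ of $F$. The all-true assignment satisfies $F'$. Moreover, $F'$ has a satisfying assignment with $z$ false iff $F$ is satisfiable.

Apply Lemma 5(a) to $F'$, and let $X$ be the cover obtained from the all-true assignment. Take $D=I\setminus X$, and let $U$ insert $X$. Then $m=p(2n+1)$, and $t_{\neg z}$ is lost iff $F$ is satisfiable. A compression to $O(m^{p-\varepsilon})$ bits would thus compress $p$-CNF satisfiability to $O(n^{p-\varepsilon})$ bits, and [5] applies. □

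**Proof of Lemma 6.** Tucker's theorem [16] can be stated as follows. Let $\mathcal F$ be a family of subsets of a finite set. The set can be ordered so that every member of $\mathcal F$ is an interval, unless it has three elements such that any two are joined by a chain of members that do not contain the third. Here consecutive members of a chain must intersect.

Let $\mathcal M$ contain one minimal atom for each minimal set of variables. For $S\in\mathcal M$, being connected avoiding $S$ is an equivalence relation on all the atoms. Call its classes *$S$-classes*. One of them is $\{S\}$. Let $\mathcal F$ consist of the intersections of $\mathcal M$ with the $S$-classes, for all $S\in\mathcal M$.

Suppose an $S$-class does not contain an atom $C$. A variable outside $\mathit{var}(S)$ that occurs in the class cannot occur in $C$, for otherwise $C$ would be in the class. So the atoms of the class are connected avoiding $C$. Three elements as in Tucker's theorem would therefore form a triad. Hence $\mathcal M$ has an order $S_1,\dots,S_r$ in which all members of $\mathcal F$ are intervals. In this order, no $S_j$-class has members on both sides of $S_j$.

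Let $w,w'$ be conflicts with the same $S_j$-tuple. Take the tuples of $w$ on the $S_j$-classes that contain some $S_i$ with $i<j$, and the tuples of $w'$ on the other classes. Atoms in different classes share only variables of $S_j$, so the result is a conflict. It agrees with $w$ on $S_1,\dots,S_j$ and with $w'$ on $S_j,\dots,S_r$.

Form a digraph whose $j$-th layer consists of the $S_j$-tuples that occur in conflicts. Put an arc from a tuple in one layer to a tuple in the next if they lie in a common conflict. Every conflict contains a path through all the layers. Conversely, by repeated use of the previous paragraph, every such path is contained in a conflict.

A set that meets all these paths is a cover, so by Menger's theorem there are at least $\tau(I)$ disjoint paths. Extend each of them to a conflict. Every atom $R$ has $\mathit{var}(S_j)\subseteq\mathit{var}(R)$ for some $j$, so two conflicts that share an $R$-tuple also share an $S_j$-tuple. The conflicts obtained are therefore disjoint. In particular, the maximum number of disjoint paths equals $\tau(I)$, and it can be computed by network flow. □

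**Proof of Lemma 7.** *A tripartite graph.* Let $G$ have vertices $1,\dots,n$. We build a graph $G'$ that is properly coloured with $0,1,2$. It has vertices $a_1,\dots,a_n$ of colour $0$, a vertex $b$ of colour $1$, and vertices $c_1,\dots,c_n$ of colour $2$.

For each $u$, add a *strip* $z_0,\dots,z_{11}$, where
$$z_0=a_u,\qquad z_1=z_{10}=b,\qquad z_{11}=c_u,$$
and $z_2,\dots,z_9$ are new. The colour of $z_i$ is $i\bmod3$. Join $z_i$ and $z_j$ whenever $1\le|i-j|\le2$, and write $h^u_i$ for the edge $z_iz_{i+1}$, $0\le i\le10$. Different strips have no common edge. Finally, for each edge $uu'$ of $G$ with $u<u'$, add the edge $a_uc_{u'}$.

The triangles without new vertices are the triples $a_u,b,c_{u'}$ for the edges $uu'$ of $G$ with $u<u'$. In a triangle with a new vertex $z_i$, the other two vertices are among $z_{i\pm1},z_{i\pm2}$. Their indices cannot differ by $3$, since they would have the same colour. They cannot differ by $4$ either: one of the two would be among $z_4,\dots,z_7$, whose only neighbours are the new vertices of the strip at index distance at most $2$. So the remaining triangles are the ten consecutive triples of each strip.

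*Its triangle covers.* Let $H$ be the hypergraph whose vertices are the edges of $G'$ and whose edges are the triangles of $G'$. For $W\subseteq\{1,\dots,n\}$, let $X_W$ contain $h^u_0,h^u_2,\dots,h^u_{10}$ for $u\in W$, and $h^u_1,h^u_3,\dots,h^u_9$ for $u\notin W$. Then $|X_W|=5n+|W|$. The set $X_W$ meets all strip triangles, and it meets the triangle of every edge of $G$ that has an endpoint in $W$.

Conversely, let $X$ cover $H$. An edge of a strip lies in at most two of the strip's ten triangles, and $h^u_0$ and $h^u_{10}$ each lie in only one. So $X$ has at least five edges in each strip, and at least six in strip $u$ if it contains $h^u_0$ or $h^u_{10}$. Let $W$ be the set of $u$ such that $X$ contains $h^u_0$, $h^u_{10}$ or some edge $a_uc_{u'}$. Then $W$ covers $G$, and $|W|\le|X|-5n$.

These two constructions show that $\tau(H)=5n+\tau(G)$, and that $h^u_0$ is in a minimum cover of $H$ iff $u$ is in a minimum cover of $G$. Also, if $W$ covers $G-uu'$ and $|W|=\tau(G)-1$, then $X_W\cup\{a_uc_{u'}\}$ is a minimum cover of $H$.

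*The instance.* This step follows [7]. Let $S_0,S_1,S_2$ be a triad. Their sets of variables are distinct: if $\mathit{var}(S_0)=\mathit{var}(S_1)$, say, then $S_0$ could not be connected to $S_2$ avoiding $S_1$.

Let $\theta$ be a triangle of $G'$, with corner $\theta_j$ of colour $j$. Assign to each variable $x$ the list of those $\theta_j$ for which $x\notin\mathit{var}(S_j)$. Let $w_\theta$ be the resulting conflict, and let $I=\bigcup_\theta w_\theta$.

The $R$-tuple of $w_\theta$ records exactly the corners $\theta_j$ with $\mathit{var}(R)\not\subseteq\mathit{var}(S_j)$. The $S_j$ are minimal and have distinct sets of variables, so every tuple records at least two corners. An $S_i$-tuple records exactly the two corners of colours other than $i$. Let $\pi$ map each tuple to the edge between the first two corners that it records. Let $\iota$ map an edge of $G'$ with no endpoint of colour $i$ to the $S_i$-tuple that records its endpoints. This tuple exists because every edge of $G'$ lies in a triangle. Then $\pi\circ\iota$ is the identity, and the conflicts $w_\theta$ give condition (a) of Lemma 4.

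For condition (b), take any conflict of $I$, and follow a sequence of atoms that connects $S_0$ to $S_1$ avoiding $S_2$. Consecutive tuples share a value that lists a corner of colour $2$, and each tuple records only one such corner. So the $S_0$-tuple and the $S_1$-tuple record the same corner of colour $2$. The same argument applies to the other two pairs. The three tuples are therefore the images under $\iota$ of the edges of a triangle.

Apply Lemma 4 with $t_u=\iota(h^u_0)$ and $t_{uu'}=\iota(a_uc_{u'})$. The cover of size $6n$ is $\iota(X_{\{1,\dots,n\}})$. □

**Proof of Theorem 4.** Part (a) follows from Lemmas 6 and 1.

For (b), apply Lemma 7 to the complete graph on $n$ vertices. Its cover number is $n-1$, and deleting any edge lowers it. Hence $\mathit{loss}_\kappa(6n-1)\ge\binom n2$, and the loss is $\Omega(m^2)$.

Now let $(G,s)$ be an instance of Vertex Cover with $n$ vertices and $0\le s<n$. Add an independent set of $n-s$ new vertices, each adjacent to all of $G$, and let $u$ be one of them. Every independent set of the new graph lies within $G$ or within the new vertices. So some maximum independent set avoids $u$ iff $G$ has an independent set of size $n-s$. Equivalently, $u$ belongs to a minimum cover iff $\tau(G)\le s$.

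Apply Lemma 7 to the new graph. Let $D$ be the complement of the cover it provides, and let $U$ insert that cover. Then $m\le12n$, and $t_u$ is lost iff $\tau(G)\le s$. A compression to $O(m^{2-\varepsilon})$ bits would compress Vertex Cover to $O(n^{2-\varepsilon})$ bits, and [5] applies. □

**Proof of Corollary 1.** The three atoms form a triad, so Theorem 4 gives the lower bound.

For the upper bound we use the following theorem [8]. For fixed $d\ge2$, a $d$-uniform hypergraph with cover number $k$ has $O(k^{d-1})$ non-isolated vertices if deleting any one of its edges lowers the cover number.

Delete edges from the hypergraph of conflicts of $I$ for as long as the cover number is preserved. Every minimum cover of $I$ is a minimum cover of the resulting hypergraph, so it contains none of its isolated vertices. Hence $|\mathit{Lost}(I)|=O(\tau(I)^{d-1})$ for every join denial with $d\ge2$ atoms. Here $d=3$. □
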